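# The Price of Anarchy of Epidemic Prophylaxis on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Bouveret and Mandel, in which $N$ agents pay to weaken the links that carry a susceptible/infected epidemic. Suppose that all agents have the same initial probability of infection and the same cost of infection. We prove that the worst-case Price of Anarchy over all weighted networks is then $N/(1+\ln N)+O(N^{0.94})$. This holds whether agents act on their own links (local game) or on all links (global game). Without any symmetry, the worst case of the global game lies between $N-2$ and $N$. In the local game with a common initial probability but unequal costs, some possibly zero, the Price of Anarchy is unbounded for each $N\ge4$, and we determine its worst-case exponential rate in the spectral radius.

## 1 Introduction

The case for coordinating the response to an epidemic depends on how much is lost when everyone acts alone. An agent who weakens a contact bears the whole expense, while the benefit reaches everyone whom the disease could have infected through that contact. The Price of Anarchy (PoA) measures the resulting loss.

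We work in the model of Bouveret and Mandel (2020). Agents lower the weights of a contact network at a linear cost, and their infection losses at a fixed date are given by a matrix exponential. They may act on their own links in the local game, and on every link in the global game. The main theorem of that paper concerns complete networks and a common initial probability of infection. Under further conditions on the equilibrium and the optimum, it states that

$$\mathrm{PoA}^{\rm Glo}\le N+\frac{2\kappa}{N}\mathbf 1^\top A\mathbf 1, \tag{1.1}$$

where $A$ is the weight matrix and $\kappa$ measures contagiousness over the horizon. A companion bound for the local game contains another network-dependent term.

Our main result replaces both bounds by one that holds on every network and does not involve the weights. For identical agents, the worst-case PoA of either game is $N/(1+\ln N)+O(N^{0.94})$. If the initial probability is common and the costs of infection differ by a factor of at most $\Delta$, the upper bound is multiplied by $\Delta$.

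With unrestricted costs of infection, the two games separate. In the global game, the second term of (1.1) can be deleted along with all its hypotheses, and the remaining bound $N$ is optimal up to an additive 2. In the local game, no bound in terms of $N$ alone exists once $N\ge4$.

Section 2 discusses earlier work, Section 3 sets up the games, and Section 4 states the results. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Related literature

The closest work is Bouveret and Mandel (2020, Theorems 4.1 and 4.2), which rests on the approximation of the epidemic due to Lee, Tenneti and Eun (2019). The journal version (2021) also reports that inefficiency can scale linearly. We know of no sharper bound for this game.

Two of our conclusions differ from theirs. They present symmetric games as evidence that linear growth cannot be improved, whereas we find sublinear growth in that class. They also read their local bound as linear in $N$, whereas we find no bound in $N$ alone. Lemma 3.2 of their preprint differentiates the exponential by the rule $d e^X=e^X dX$, which is not valid for general non-commuting matrices. We use the exact derivative and rely on none of their results, including the existence of equilibria.

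Linear bounds are familiar in other protection games. Aspnes, Chang and Yampolskiy (2006) obtain order $N$ for inoculation, and DiCicco, Poskanzer and Reichman (2023) refine this for bounded degrees. Jiang, Anantharam and Walrand (2008) bound the PoA by the number of players when risks are convex. Our bound $N$ is a short deviation argument of the kind systematised by Roughgarden (2015).

The sublinear bound borrows several tools from the theory of Markov semigroups. These are the inequality of Donsker and Varadhan (1975), the matrix scaling of Sinkhorn (1964), entropic interpolation (see Léonard, 2014), an inequality in the style of Nash (1958), and the lattice property of Dirichlet forms. We prove the versions that we need. Proposition 4.3 also uses the logarithmic Sobolev constant of the complete graph, computed by Diaconis and Saloff-Coste (1996).

## 3 The model

### 3.1 Notations

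A *network* is a symmetric non-negative $N\times N$ matrix with zero diagonal, where $N\ge2$. Its *links* are the pairs of positive weight, and $|X|=\mathbf 1^\top X\mathbf 1$.

The symbols $\le,\vee,\wedge,(\cdot)_+$ act entrywise, and $\preceq$ is the positive semidefinite order. For symmetric $X$, we write $X[y]=y^\top Xy$ and denote the largest eigenvalue by $\lambda_1(X)$. Norms are Euclidean or operator norms, and $\mathbf e_i$ is a canonical basis vector. The entropy of a probability vector is $\mathrm{Ent}(p)=-\sum_k p_k\ln p_k$.

### 3.2 Prophylactic behaviour

The data are a network $A$, initial infection probabilities $x_0\in[0,1)^N$, infection costs $\delta_i\ge0$, a contagion rate $\beta>0$, a horizon $\bar t>0$ and a price $\rho>0$. Agent $i$ chooses a network $D^i$, subject to $B:=A-\sum_jD^j\ge0$. In the local game, all links of $D^i$ must contain $i$. Agent $i$ minimises $L_i(B)+\rho|D^i|$, where

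$$L_i(B)=\delta_i\,\mathbf e_i^\top\exp\big(\beta\bar tB\,\mathrm{diag}(\mathbf 1-x_0)\big)\,\mathrm{diag}(\mathbf 1-x_0)^{-1}x_0 .$$

The game is *homogeneous* if $x_0=\alpha\mathbf 1$ with $0<\alpha<1$. It is *symmetric* if, in addition, the $\delta_i$ are equal and positive.

In a homogeneous game, let $\kappa=\beta\bar t(1-\alpha)$. Multiplying networks by $\kappa$ and costs by $\kappa/\rho$ gives the normal form

$$L_i(B)=w_i\,\mathbf e_i^\top e^B\mathbf 1,\qquad \text{price }1, \tag{3.1}$$

with $w_i=\delta_i\alpha\beta\bar t/\rho$. All arguments about homogeneous games use this form.

### 3.3 Nash Equilibrium and Social Optimum

A profile is an *equilibrium* if no agent can lower its cost by a feasible unilateral change. With $L=\sum_iL_i$, the social cost is $\mathrm{SC}(B)=L(B)+\rho|A-B|$. Let $\hat B$ minimise it over networks below $A$, and assume that $\mathrm{OPT}:=\mathrm{SC}(\hat B)>0$.

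The PoA is the supremum of $\mathrm{SC}(B)/\mathrm{OPT}$ over equilibria. Our upper bounds apply to every equilibrium, and each lower bound exhibits one.

The derivative of $e^B$ in the direction $X$ is

$$\int_0^1e^{tB}Xe^{(1-t)B}\,dt. \tag{3.2}$$

Each $L_i$ is non-decreasing. For a network $X\le B$, the map $s\mapsto L_i(B-sX)$ is a power series in $1-s$ with non-negative coefficients, so it is convex on $[0,1]$. A unit reduction of one link costs 2 in normal form, which gives the following criterion.

**Lemma 3.1.** *In normal form, suppose that the derivative of every $L_i$ at $A$ with respect to the weight of every link is at most 2. Then zero investment is an equilibrium of both games.*

## 4 Individual behaviour and social efficiency

### 4.1 Comparable agents

Write $\Gamma_N=N/(1+\ln N)$.

**Theorem 4.1.** *There is an absolute constant $C$ such that every homogeneous game with positive infection costs, on any network, satisfies*

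$$\mathrm{PoA}^{\rm Loc},\ \mathrm{PoA}^{\rm Glo}\le\Delta\big(\Gamma_N+CN^{0.94}\big),\qquad\Delta=\frac{\max_i\delta_i}{\min_i\delta_i}.$$

*For every $N\ge2$, the supremum of either PoA over symmetric games on complete networks with equal weights is at least $\Gamma_N$.*

An equilibrium may invest too little in some links and too much in others. To separate the two effects, set

$$U=(B-\hat B)_+,\qquad R=(\hat B-B)_+,\qquad c=L(\hat B)+|U|.$$

With $c_0=|A-B\vee\hat B|\ge0$, we have

$$\mathrm{SC}(B)=L(B)+|R|+c_0,\qquad\mathrm{OPT}=c+c_0. \tag{4.1}$$

The upper bound therefore follows from the next two propositions. Both concern any equilibrium of either game, under the hypotheses of the upper bound in Theorem 4.1.

**Proposition 4.1.** $L(B)\le\Delta\max\{\Gamma_N,\,2eN^{3/4}\}\,c$.

**Proposition 4.2.** $|R|\le C'\Delta N^{0.94}c$ *for an absolute constant $C'$.*

The logarithm has a simple source. On a heavy complete network, the planner divides the equilibrium losses by $N$. Losses are exponential in the weights, so the expense is proportional to $\ln N$. Proposition 4.1 shows that, for identical agents and large $N$, no other network offers the planner a better return.

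Proposition 4.2 goes beyond first-order conditions. It uses a deviation in which an agent withdraws part of its excess investment and slightly weakens all of its own links at the same time.

The error term in Theorem 4.1 is small only for very large $N$. The following result has no error term.

**Proposition 4.3.** *For every $N\ge2$, every equilibrium of a symmetric global game satisfies $L(B)\le\Gamma_N\mathrm{OPT}$. If moreover $B\ge\hat B$, then $\mathrm{SC}(B)\le\Gamma_N\mathrm{OPT}$. The constant is optimal in both statements.*

### 4.2 Arbitrary costs of infection

**Theorem 4.2.** *Every global game, with arbitrary $A$, $x_0$ and $\delta$, satisfies $\mathrm{PoA}^{\rm Glo}\le N$. For $N\ge4$, the supremum over homogeneous games on complete networks is at least $N-2$.*

**Theorem 4.3.** *Consider a homogeneous game, and let $\lambda=\kappa\lambda_1(A)$ in the original units. Then*

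$$\mathrm{PoA}^{\rm Loc}\le1+\tfrac12N^{3/4}\lambda^{1/2}e^{\lambda/2}.$$

*For each $N\ge4$, there are $c_N>0$ and homogeneous games on complete networks with $\lambda\to\infty$ and $\mathrm{PoA}^{\rm Loc}\ge c_N\lambda^{-2}e^{\lambda/2}$.*

In both lower bounds, two agents who are indifferent to infection share a heavy link and are weakly tied to everyone else. Cutting the weak ties is cheap. In the global game, any agent can pay for this, which caps its cost. In the local game, most of these ties are beyond its reach.

## 5 Conclusion

Among identical agents, the worst-case inefficiency is asymptotic to $N/\ln N$, with or without the right to invest in distant links. When infection costs are unrestricted, that right turns an unbounded PoA into one of at most $N$.

We have not determined whether the error term of Theorem 4.1 can be removed for all equilibria, nor the best dependence on $\Delta$. The exact worst case in Theorem 4.2 also remains open.

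## Appendix

### Consequences of the equilibrium conditions

Fix an equilibrium under the hypotheses of the upper bound in Theorem 4.1. Since $R\le\sum_iD^i$, we can write $R=\sum_iR^i$ with networks $R^i\le D^i$.

If $B=0$, withdrawing $R^i$ is unprofitable, so $|R^i|\le L_i(R^i)-L_i(0)\le L_i(\hat B)-L_i(0)$. Hence $L(B)+|R|\le c$, and Propositions 4.1 and 4.2 hold. We assume $B\ne0$ until the end of their proofs.

Let $w=\min_iw_i$ and define

$$H=B+(\ln w)I,\quad S_t=e^{tH},\quad F(t)=S_t\mathbf 1,\quad Z(t)=\mathbf 1^\top F(t),\quad Z=Z(1),\quad Y=\mathbf 1^\top e^{H-U}\mathbf 1.$$

Since $B-U\le\hat B=B-U+R$, we have

$$L(B)\le\Delta Z,\qquad Y+|U|\le c,\qquad\lambda_1(H-U+R)\le\ln c. \tag{A-1}$$

By the spectral theorem, $Z(t)$ and the diagonal entries $S_t(k,k)$ are log-convex in $t$. In particular $Z(t)\le N^{1-t}Z^t$ on $[0,1]$.

Let $\{k,l\}$ be a link of $B$. In both games, agent $k$ may weaken it further. By (3.2) and $w_k\ge w$,

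$$\int_0^1\big[S_t(k,k)F_l(1-t)+S_t(k,l)F_k(1-t)\big]dt\le2. \tag{A-2}$$

The integrand is at least $w$, so $w\le2$. Put

$$\sigma_{kl}(t)=\tfrac12\Big(\sqrt{S_t(k,k)S_t(l,l)}+S_t(k,l)\Big),\qquad h_{kl}(t)=\sqrt{F_k(t)F_l(t)}.$$

Adding (A-2) for the two endpoints and using the arithmetic–geometric mean inequality gives

$$\int_0^1\sigma_{kl}(t)h_{kl}(1-t)\,dt\le1. \tag{A-3}$$

For every $\xi\ne0$, we also have

$$\sigma_{kl}(t)\ge\frac{(S_t\xi)_k(S_t\xi)_l}{S_t[\xi]}. \tag{A-4}$$

To see this, take $z=S_t(k,k)^{-1/2}\mathbf e_k+S_t(l,l)^{-1/2}\mathbf e_l$ in $S_t[z]S_t[\xi]\ge(z^\top S_t\xi)^2$, and use $(a+b)^2\ge4ab$.

**Lemma A.1** (Donsker–Varadhan). *Let $G$ be symmetric with non-negative off-diagonal entries. Let $p$ be a probability vector, and let $\xi\ge0$ be positive on its support. For $t\ge0$,*

$$\sum_kp_k\ln\frac{(e^{tG}\xi)_k}{\xi_k}\ge t\,G[\sqrt p].$$

*Proof.* With $y=e^{tG}\xi$, the left side has derivative $\sum_{k:p_k>0}\sum_lG(k,l)p_ky_l/y_k$. Drop the terms with $p_l=0$, and use $p_ky_l/y_k+p_ly_k/y_l\ge2\sqrt{p_kp_l}$ on the others. ∎

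Taking $G=H-U$, $\xi=\mathbf 1$ and $t=1$, Jensen's inequality gives, for every $p$,

$$\ln Y\ge\mathrm{Ent}(p)+(H-U)[\sqrt p]. \tag{A-5}$$

Call $p$ *balanced* if it is the marginal of a symmetric probability $\pi$ on the ordered pairs $(k,l)$ with $B(k,l)>0$.

**Lemma A.2.** *Every balanced $p$ satisfies $H[\sqrt p]\le\mathrm{Ent}(p)$. Moreover,*

$$\lambda_1(H)\le\ln N,\qquad\ln Y\ge\lambda_1(2H-U). \tag{A-6}$$

*Proof.* Fix $t\in[0,1]$. Minimise $\frac12S_t[\xi]-\sum_k p_k\ln\xi_k$ over vectors that are positive on the support of $p$ and zero elsewhere. A minimiser exists because $S_t$ is positive definite. With $y=S_t\xi$, it satisfies $\xi_ky_k=p_k$, so $S_t[\xi]=1$. By (A-4) and Lemma A.1,

$$\sum_{k,l}\pi_{kl}\ln\sigma_{kl}(t)\ge2\sum_k p_k\ln y_k=\sum_k p_k\ln\frac{y_k}{\xi_k}-\mathrm{Ent}(p)\ge tH[\sqrt p]-\mathrm{Ent}(p).$$

Lemma A.1 also gives $\sum\pi_{kl}\ln h_{kl}(1-t)\ge(1-t)H[\sqrt p]$. Add these inequalities and integrate over $t$. The left side is at most zero by (A-3) and Jensen's inequality. This proves the first claim.

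Let $X$ be a network with the same links as $B$, and let $u\ge0$ be a unit eigenvector for $\lambda_1(X)$. Then $p=(u_k^2)$ is balanced, through $\pi_{kl}=X(k,l)u_ku_l/\lambda_1(X)$. The choice $X=B$ gives $\lambda_1(H)\le\ln N$. The choice $X=2B-U$, together with (A-5), gives $\ln Y\ge H[u]+(H-U)[u]=\lambda_1(2H-U)$. ∎

**Lemma A.3.** *For every link $\{k,l\}$ of $B$ and $t\in[0,1]$, we have $\sqrt{S_t(k,k)S_t(l,l)}\le5$. Moreover, $\operatorname{tr}S_1\le\min\{5c,\ 2N+5N\ln N\}$.*

*Proof.* We first show that every unit vector $u\ge0$ satisfies

$$H[u]\le2+2\ln(\mathbf 1^\top u). \tag{A-7}$$

Let $q=B[u]$. If $q<1$, this follows from $w\le2$ and $\mathbf 1^\top u\ge1$. Otherwise, let $p$ be the marginal of $\pi_{kl}=B(k,l)u_ku_l/q$, and let $\eta=\sum p_k\ln(p_k/u_k^2)\ge0$. By Jensen's inequality,

$$B[\sqrt p]\ge q\sum_{\pi_{kl}>0}\pi_{kl}\frac{\sqrt{p_kp_l}}{u_ku_l}\ge qe^\eta\ge q+\eta .$$

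Lemma A.2 then gives $H[u]\le\mathrm{Ent}(p)-\eta=2\sum p_k\ln(u_k/p_k)\le2\ln(\mathbf 1^\top u)$. This proves (A-7).

Let $\chi(t)=\frac12\ln\big(S_t(k,k)S_t(l,l)\big)$, a convex function with $\chi(0)=0$. Apply (A-7) to the normalisations of $S_s\mathbf e_k$ and $S_s\mathbf e_l$, and average. This yields

$$\ln h_{kl}(s)\ge\tfrac12\chi(2s)+\tfrac12\chi'(2s)-1.$$

For $t\le\frac12$, the tangent to $\chi$ at 1 and the inequality $\chi'(2-2t)\ge\chi'(1)$ give

$$\chi(t)+\tfrac12\chi(2-2t)+\tfrac12\chi'(2-2t)\ge\tfrac32\chi(1).$$

Since $\sigma_{kl}\ge e^\chi/2$, restricting (A-3) to $[0,\frac12]$ shows that $e^{\chi(1)}\le(4e)^{2/3}<5$. Convexity extends this bound to $[0,1]$.

In particular $S_1(k,l)\le5$ on the links of $B$. For any network $X\le B$, convexity of $s\mapsto\operatorname{tr}e^{H-sX}$ therefore gives $\operatorname{tr}S_1\le\operatorname{tr}e^{H-X}+5|X|$. For $X=U$, this is at most $5c$. For $X=\min\{1,\ln N/\lambda_1(B)\}B$, we have $|X|\le N\ln N$, and $\lambda_1(H-X)\le\ln2$ by (A-6) and $w\le2$. This gives the other bound. ∎

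### Proof of Proposition 4.1

Let $m=(NZ)^{1/3}$. By (A-6), $Z\le N^2$, so $m\le N$.

*Step 1: an estimate on each link.* Taking $\xi=\mathbf 1$ in (A-4) and inserting the result in (A-3) gives $\int_0^1h_{kl}(t)^2h_{kl}(1-t)Z(t)^{-1}dt\le1$. The same holds with $t$ and $1-t$ exchanged. By Hölder's inequality with three equal exponents,

$$\int_0^1h_{kl}(t)h_{kl}(1-t)\,dt\le\Big(\int_0^1Z(t)Z(1-t)\,dt\Big)^{1/3}\le m.$$

The probability vectors $p_k(t)=F_k(t)F_k(1-t)/Z$ thus satisfy

$$\int_0^1U\big[\sqrt{p(t)}\big]dt\le m|U|/Z. \tag{A-8}$$

*Step 2: the growth rate along $p(t)$.* Put

$$z_k=\tfrac12\ln\frac{F_k(t)}{F_k(1-t)},\qquad j_{kl}=\frac{B(k,l)F_k(t)F_l(1-t)}Z=B(k,l)\sqrt{p_kp_l}\,e^{z_k-z_l}.$$

From $F'=HF$ we get $p_k'=\sum_l(j_{lk}-j_{kl})$ and $\sum_k p_kz_k'=\ln w+\sum_{k,l} j_{kl}$. Since $e^y(1-y)\le1$ for all real $y$, the function $\psi=\sum_k p_kz_k$ satisfies

$$\psi'=\ln w+\sum_{k,l}j_{kl}(1-z_k+z_l)\le H\big[\sqrt{p(t)}\big].$$

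Also $\psi(1)-\psi(0)=\ln Z-\mathrm{Ent}(p(1))\ge\ln(Z/N)$. Combining this with (A-6) and (A-8),

$$\ln Y\ge\int_0^1(2H-U)\big[\sqrt{p(t)}\big]dt\ge2\ln\frac ZN-\frac{m|U|}Z .$$

The inequality $ae^{-y}+y\ge1+\ln a$ now gives

$$\frac{mc}Z\ge\frac mZ\big(Y+|U|\big)\ge1+\ln\frac{m^4}{N^3}. \tag{A-9}$$

*Step 3: a bound for small $m$.* By Cauchy–Schwarz, $F_k(t)^2\le S_t(k,k)Z(t)$. Hence

$$\big(F_k(t)F_l(1-t)\big)^3\le\big[S_t(k,k)F_l(1-t)\big]\big[S_{1-t}(l,l)F_k(t)\big]\,m^3.$$

By Hölder's inequality and (A-2), $\int_0^1F_k(t)F_l(1-t)\,dt\le2m$ on each link of $B$. Convexity along $U$ and (3.2) give $Z-Y\le2m|U|$. Therefore

$$Z/c\le\max\{1,2m\},\qquad\text{and consequently}\qquad Z/c\le\max\{1,\sqrt{8Nc}\}. \tag{A-10}$$

If $m\le eN^{3/4}$, then (A-10) gives $Z/c\le2eN^{3/4}$. Otherwise, (A-9) gives $Z/c\le m/(1+\ln(m^4/N^3))$. This expression increases on $[eN^{3/4},N]$, so it is at most $\Gamma_N$. We conclude with $L(B)\le\Delta Z$. ∎

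### Proof of Proposition 4.2

Here $\lesssim$ hides an absolute constant times a fixed power of $1+\ln N$. Since $15/16<0.94$, it suffices to prove $|R|\lesssim\Delta cN^{15/16}$.

*Step 1: a quadratic form that dominates $R$.* Put

$$n=\min\{c,N\},\qquad M=c/n,\qquad\nu=e\max\{n,\operatorname{tr}S_1\},\qquad\mu=\ln(\nu/w),$$

$$\Lambda=\mu I-B,\qquad Q_t=e^{-t\Lambda}=\nu^{-t}S_t,\qquad E=M\Lambda+U.$$

Lemma A.3 gives $n\le\nu\lesssim n$. Since $\operatorname{tr}Q_1\le1/e$, we have $\Lambda\succeq I$ and $\operatorname{tr}Q_t\le N^{1-t}$ on $[0,1]$.

By (A-1), $R\preceq\Lambda+U+(\ln M)I\preceq E$. The off-diagonal entries of $E$ are non-positive. If $\bar y$ is the entrywise absolute value of $y$, it follows that $|R[y]|\le R[\bar y]\le E[\bar y]\le E[y]$. Polarisation gives

$$y^\top Rz\le\sqrt{E[y]E[z]}. \tag{A-11}$$

Let $g_t$ be the vector with entries $\sqrt{Q_{2t}(k,k)}$. By Cauchy–Schwarz, $Q_ty\le\|y\|g_t$ and $\Lambda[g_t]\le\operatorname{tr}(\Lambda Q_{2t})$. For $\theta>0$ with $0\le2t-\theta\le1$,

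$$\operatorname{tr}(\Lambda Q_{2t})\le\theta^{-1}\operatorname{tr}Q_{2t-\theta}\le\theta^{-1}N^{1-2t+\theta}.$$

The vector $g_t$ decreases in $t$, so Lemma A.3 gives

$$U[g_t]\le5Mn^{(1-2t)_+}. \tag{A-12}$$

Choosing $\theta=t$ for the first bound below and $\theta=1/(4\ln N)$ for the others, we obtain

$$E[g_t]\lesssim\frac{MN^{1-t}}t\quad(0<t\le1),\qquad E[g_{1/2}]\lesssim M,\qquad E[g_{1/4}]\lesssim M\sqrt N. \tag{A-13}$$

*Step 2: the case $c\le\sqrt N$.* Here $M=1$ and $n=c$. The first-order condition for withdrawing $R^i$ gives $|R^i|\le\Delta\nu\int_0^1(Q_t\mathbf e_i)^\top R^iQ_{1-t}\mathbf 1\,dt$. Use $Q_t\mathbf e_i\le g_t$, sum over $i$, and apply (A-11):

$$|R|\le\Delta\nu\int_0^1\sqrt{E[g_t]\,E[Q_{1-t}\mathbf 1]}\,dt .$$

By (A-10), $Z/\nu\lesssim N^{3/4}$. For $t\le\frac12$, write $Q_{1-t}\mathbf 1=Q_{1/2}y$ with $y=Q_{1/2-t}\mathbf 1$. Then (A-12) gives

$$E[Q_{1-t}\mathbf 1]\le6\|y\|^2\le6N^{2t}(Z/\nu)^{1-2t}\lesssim N^{3/4+t/2}.$$

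For $t\ge\frac12$, it gives $E[Q_{1-t}\mathbf 1]\le N/(1-t)+5Nn^{2t-1}\lesssim N^{1/2+t}/(1-t)$.

In both ranges, the integrand is $\lesssim N^{7/8}(t(1-t))^{-1/2}$ by (A-13). Hence $|R|\lesssim\Delta cN^{7/8}$.

*Step 3: individual shares.* From now on $c>\sqrt N$, so $c\le MN\le c\sqrt N$. Set

$$\omega=N^{1/8},\qquad\tau=\tfrac14N^{-5/16}.$$

If $\mu<4\omega$, then $|R|\le E[\mathbf 1]\le MN\mu+c\lesssim cN^{5/8}$. We may thus assume that $\varepsilon:=\omega/\mu\le\frac14$. Define

$$r_i=\max\Big\{M,\ \max_{\Lambda[q]\le1}|R^i[q]|\Big\},\qquad\gamma_i(t)=\max_{\Lambda[q]\le1}q^\top R^ig_t .$$

Both maxima over $q$ are attained at non-negative vectors.

The off-diagonal entries of $\Lambda$ are non-positive, so $\Lambda[y\vee z]+\Lambda[y\wedge z]\le\Lambda[y]+\Lambda[z]$. Let $q$ be the entrywise maximum of $d$ non-negative vectors $q^i$ with $\Lambda[q^i]\le1$. Then $\Lambda[q]\le d$ and $q\le\mathbf 1$, whence $E[q]\le Md+c$.

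Apply this to the maximisers for the $d$ agents with $r_i>M$. Their $r_i$ sum to at most $R[q]\le Md+c$, so

$$\sum_i(r_i-M)\le c,\qquad\sum_ir_i\le2MN. \tag{A-14}$$

For the maximisers defining $\gamma_i(t)$, it gives $\sum_i\gamma_i(t)\le q^\top Rg_t\le\sqrt{2MN\,E[g_t]}$. By (A-13),

$$\sum_i\gamma_i(\tfrac12)\lesssim MN^{1/2},\qquad\sum_i\gamma_i(\tfrac14)\lesssim MN^{3/4}. \tag{A-15}$$

*Step 4: the deviation.* Fix $i$. Let $B^i$ be the restriction of $B$ to the links containing $i$, and let $s=\tau/r_i\le1$. The strategy $D^i-sR^i+\varepsilon B^i$ is feasible in either game. Put

$$K_t=e^{-t(\Lambda+\varepsilon B^i)},\qquad P_t=e^{-t(\Lambda+\varepsilon B^i-sR^i)},\qquad V_t=P_t-K_t .$$

These matrices are symmetric and non-negative, and $K_t\le Q_t$. The deviation changes the loss of agent $i$ by $(w_i/w)\nu\,\mathbf e_i^\top(P_1-Q_1)\mathbf 1$. Since it is unprofitable,

$$s|R^i|\le\varepsilon|B^i|+\Delta\nu\,\mathbf e_i^\top V_1\mathbf 1. \tag{A-16}$$

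The matrix $\Lambda+B^i$ is block diagonal, with blocks $\mu$ and a principal submatrix of $\Lambda$. Thus $\Lambda+B^i\succeq\mu\mathbf e_i\mathbf e_i^\top$, and $\Lambda+\varepsilon B^i\succeq\frac34\Lambda+\omega\mathbf e_i\mathbf e_i^\top$. Also $sR^i\preceq\frac14\Lambda$.

Both $K_t$ and $P_t$ therefore have the form $T_t=e^{-tG}$ with $G\succeq\frac12\Lambda+\omega\mathbf e_i\mathbf e_i^\top$. In particular $G^{-1}(i,i)\le1/\omega$. The spectral theorem gives

$$\|T_t\|\le1,\qquad\Lambda[T_ty]\le\frac{\|T_{t/2}y\|^2}t,\qquad\|T_t\mathbf e_i\|^2\le\min\Big\{1,\frac1{t\omega}\Big\}. \tag{A-17}$$

Duhamel's formula reads $V_t=s\int_0^tP_vR^iK_{t-v}\,dv$. Since $y^\top R^iz\le r_i\sqrt{\Lambda[y]\Lambda[z]}$, it gives

$$\|V_t\|\le\tau\int_0^t(v(t-v))^{-1/2}dv\le4\tau .$$

For $y,z\ge0$, we have $K_tK_{t-v}z\le\|K_{t-v}z\|g_t$. Hence the same formula gives

$$y^\top V_tK_tz\le s\gamma_i(t)\int_0^tv^{-1/2}\,\|P_{v/2}y\|\,\|K_{t-v}z\|\,dv. \tag{A-18}$$

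We now use the identity $V_{2t}=V_tK_t+K_tV_t+V_t^2$ twice. At $t=\frac14$, it yields $\|V_{1/2}\|\lesssim s\gamma_i(\frac14)+\tau^2$. Multiplying by $\|V_{1/2}\|\le4\tau$ and using $\tau=sr_i$, we get

$$\|V_{1/2}\|^2\lesssim s\big(\tau\gamma_i(\tfrac14)+\tau^2r_i\big).$$

At $t=\frac12$, apply (A-18) with $(y,z)=(\mathbf e_i,\mathbf 1)$ and with $(y,z)=(\mathbf 1,\mathbf e_i)$. By (A-17), both integrals are $\lesssim\sqrt{N/\omega}$. Therefore

$$\mathbf e_i^\top V_1\mathbf 1\lesssim s\sqrt N\big(\omega^{-1/2}\gamma_i(\tfrac12)+\tau\gamma_i(\tfrac14)+\tau^2r_i\big). \tag{A-19}$$

*Step 5: summation.* Since $\|B\|\le\mu$, we have $\sum_i|B^i|\le2N\mu$ and $|B^i|\le2\sqrt N\mu$. With (A-14), this gives $\sum_ir_i|B^i|\le2MN\mu+2c\sqrt N\mu\le4c\sqrt N\mu$.

Divide (A-16) by $s$ and sum over $i$. By (A-14), (A-15), (A-19) and $\nu M\lesssim c$,

$$|R|\lesssim\frac{c\sqrt N\,\omega}\tau+\Delta c\big(N\omega^{-1/2}+\tau N^{5/4}+\tau^2N^{3/2}\big)\lesssim\Delta cN^{15/16}.\qquad∎$$

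### Proof of Theorem 4.1

The upper bound follows from (4.1) and Propositions 4.1 and 4.2.

For the lower bound, fix $\theta\in(0,1)$. Take $A=a(\mathbf 1\mathbf 1^\top-I)/(N-1)$ and $w_i=\theta Ne^{-a}$, so that $L(A)=\theta N^2$. As $a\to\infty$, the matrices $e^{-ta}e^{tA}$ converge boundedly to $\mathbf 1\mathbf 1^\top/N$ for $t>0$. By (3.2), every derivative in Lemma 3.1 tends to $2\theta$. Zero investment is thus an equilibrium of both games for large $a$.

Lowering $a$ by $\ln N$ costs $N\ln N$ and leaves a total loss of $\theta N$. The PoA is therefore at least $\theta N/(\theta+\ln N)$. Let $\theta\to1$. ∎

### Proof of Proposition 4.3

Keep the notation $H,S_t,F,Z,Y$, now with $L(B)=Z$. Inequality (A-5) does not require $B\neq0$.

Let $G=\int_0^1S_tUS_{1-t}\,dt$. In the global game, every agent may invest a further small multiple of $U$, so $G\mathbf 1\le|U|\mathbf 1$. As $G$ is symmetric and non-negative, $G\preceq|U|I$. Computing in an eigenbasis of $S_1$,

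$$U=\int_0^\infty(S_1+vI)^{-1}G(S_1+vI)^{-1}dv\preceq|U|\,S_1^{-1}.$$

Let $u=F(1)/\|F(1)\|$, $p=(u_k^2)$ and $\zeta=\|F(1)\|^2/Z$. Then $S_1^{-1}[u]=1/\zeta$. It follows that $U[u]\le|U|/\zeta$ and, by Jensen's inequality, $H[u]\ge\ln\zeta$. From (A-5),

$$c\ge Y+|U|\ge\zeta e^{\mathrm{Ent}(p)-|U|/\zeta}+|U|\ge\zeta\big(1+\mathrm{Ent}(p)\big).$$

Put $\phi=(\mathbf 1^\top u)^2/N=Z/(N\zeta)\le1$. For $N\ge3$, the logarithmic Sobolev inequality of the complete graph (Diaconis and Saloff-Coste, 1996, Theorem A.1) states that, for any unit vector $u\ge0$,

$$\ln N-\mathrm{Ent}\big((u_k^2)\big)\le\frac{N\ln(N-1)}{N-2}\Big(1-\frac{(\mathbf 1^\top u)^2}N\Big).$$

The constant is at most $1+\ln N$. For $N=3$, this amounts to $8\le3e$. For $N\ge4$, it follows from $N\ln(N-1)\le N\ln N-1$ and $2\ln N\le N-1$.

Hence $1+\mathrm{Ent}(p)\ge(1+\ln N)\phi$. This also holds for $N=2$, where $p$ is uniform. We obtain $Z\le\Gamma_Nc$, and both bounds follow from (4.1). The zero-investment equilibria in the proof of Theorem 4.1 show that the constant is optimal. ∎

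### Proof of Theorem 4.2

Agent $i$ may switch to $(A-\hat B)\wedge(B+D^i)$. The resulting network is $(B+D^i-A+\hat B)_+\le\hat B$. The equilibrium cost of agent $i$ is therefore at most $L_i(\hat B)+\rho|A-\hat B|\le\mathrm{OPT}$. Summing over $i$ proves the upper bound.

For the lower bound, let $d=N-2$ and fix $\theta\in(0,1)$. Give weight $a+b$ to the link $\{1,2\}$, weight $a/(d-1)$ to the links within $\{3,\dots,N\}$, and weight $\varepsilon=e^{-b/2}$ to the $2d$ links between these groups. Let $w_1=w_2=0$ and $w_i=w'e^{-a}$ for $i\ge3$.

Let $W$ be the matrix whose two columns are the normalised indicators of the groups. Then

$$AW=W(aI+X),\qquad X=\begin{pmatrix}b&\zeta\\\zeta&0\end{pmatrix},\qquad\zeta=\varepsilon\sqrt{2d}.$$

For $i\ge3$, it follows that $L_i(A)=w'\Phi$, where $\Phi=(e^X)_{22}+\sqrt{2/d}\,(e^X)_{21}$. Choose $w'$ so that $w'\Phi=4\theta d\varepsilon$.

The matrix $A$ is negative definite on the orthogonal complement of the columns of $W$. As $a\to\infty$, the matrices $e^{-ta}e^{tA}$ therefore converge boundedly to $We^{tX}W^\top$ for $t>0$. By (3.2), the limiting derivative of $L_i$ is at most $w'\Phi$ for a link within a group. For a link between the groups, it equals $w'\partial_\zeta\Phi/\sqrt{2d}$.

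With $r=\sqrt{b^2/4+\zeta^2}$, we have

$$\Phi=e^{b/2}\Big(\cosh r+\big(\zeta\sqrt{2/d}-b/2\big)\frac{\sinh r}r\Big).$$

As $b\to\infty$, this gives $\Phi\sim\zeta\sqrt{2/d}\,e^b/b\to\infty$ and $\zeta\partial_\zeta\Phi\sim\Phi$. The two kinds of limiting derivative thus tend to $0$ and $2\theta$. By Lemma 3.1, zero investment is an equilibrium when $b$, and then $a$, is large.

Its social cost is $4\theta d^2\varepsilon$. Separating the groups costs $4d\varepsilon$ and leaves a loss of $dw'=o(\varepsilon)$. The ratio tends to $\theta d$. Let $\theta\to1$. ∎

### Proof of Theorem 4.3

In normal form, $\lambda=\lambda_1(A)$ and $|A|\le N\lambda$. Each agent can isolate itself, so

$$\mathrm{SC}(B)\le L(0)+2|A|\le\mathrm{OPT}+2N\lambda.$$

Each agent can also invest nothing, so $\mathrm{SC}(B)\le L(A)$. Let $\hat D=A-\hat B$. We have $\|\hat D\|\le|\hat D|/2$ and $\|(w_i)_i\|\le L(0)\le L(\hat B)$. Convexity along $\hat D$ and (3.2) give

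$$\mathrm{SC}(B)-\mathrm{OPT}\le L(A)-L(\hat B)\le\tfrac12\sqrt Ne^\lambda L(\hat B)|\hat D|\le\tfrac18\sqrt Ne^\lambda\,\mathrm{OPT}^2.$$

The geometric mean of these two bounds on $\mathrm{SC}(B)-\mathrm{OPT}$ yields the upper bound.

For the lower bound, give weight $b\ge2$ to $\{1,2\}$, weight 1 to the links within $\{3,\dots,N\}$, and weight $\varepsilon=e^{-b/2}$ to all other links. Let $w_N=\varepsilon$ and $w_i=0$ for $i<N$. Let agent $N$ play a best response while the others invest nothing. Such a response exists by compactness, and the profile is a local equilibrium.

Either agent $N$ spends at least 1, or the link $\{3,N\}$ keeps a weight of at least $\frac12$. In the second case, the walks $N,3,2,1,2,1,\dots$ give

$$L_N(B)\ge\frac{\varepsilon^2}2\sum_{j\ge0}\frac{b^j}{(j+2)!}=\frac{1-(1+b)e^{-b}}{2b^2}\ge\frac1{4b^2}.$$

So $\mathrm{SC}(B)\ge1/(4b^2)$ in both cases. Separating $\{1,2\}$ from the other agents shows that $\mathrm{OPT}\le(4N+e^{N-3})e^{-b/2}$. Since $\lambda=b+o(1)$ as $b\to\infty$, the claim follows. ∎
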